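# Exact Null Growth and the Consistency Boundary of the Maximum Adjusted Chi-Squared Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the maximum adjusted chi-squared (MAC) statistics of Jiang et al. (2022), which compare samples of sizes $n\le m$ from two densities on $\mathbb R^d$. Let $N=n+m$ and $\kappa=\sinh(t)/t$, where $t=\log(m/n)$. First, we give null and power bounds that hold for all $n$, $m$ and $d$. Second, we show that the null statistic equals $\{2\kappa+o_P(1)\}\log(2^dN)$ when $m/n$ is bounded, $d=o(N)$, and the coordinates are independent with a fixed common law having a finite fourth moment. In this setting, the result lowers the published bound by a factor between four and eight for equal sample sizes, and shows that the published bound is false for a fixed ratio $m/n\ge68$. Third, for alternatives separated by a discrepancy defined on the MAC cells, we prove that the MAC test is uniformly consistent if and only if $Nn^{-2}\{1+d/\log(N/n)\}\to0$. Some test is uniformly consistent if and only if $d=o(n)$, and MAC applied to a balanced subsample is such a test.

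**Key words and phrases:** Consistency, high dimension, scan statistic, two-sample distribution comparison, unbalanced samples, variable screening.

## 1. Introduction

A screening rule for binary classification must decide, for each of many variables or groups of variables, whether its distribution differs between two classes. With $F$ and $G$ denoting the class-conditional distributions on $\mathbb R^d$, each decision is a test of
$$H_0:F=G\quad\text{versus}\quad H_1:F\ne G. \tag{1.1}$$
Mai and Zou (2013) used the Kolmogorov–Smirnov statistic for this purpose. Jiang et al. (2022) gained sensitivity to local features by maximizing Pearson's statistic over data-dependent partitions. The threshold of such a rule, and the signals that it can find, depend on how large this maximum is under $H_0$.

For the univariate case, the closest theory concerns standardized increments of random walks. Shao (1995) found the growth rate of their maximum, and Kabluchko and Wang (2014) obtained limit laws. Ying and Zhou (2019) treated the analogous scan of one empirical distribution. Our constant $\kappa$ is Shao's constant for Bernoulli steps, so the univariate case of our growth law is the one that this theory predicts.

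For the multivariate case, Kabluchko and Munk (2009) extended Shao's theorem to arrays, Walther (2010) calibrated Bernoulli scans over rectangles, and Rohde (2011) constructed an optimal multiscale nearest-neighbor two-sample test. The dimension is fixed in these works. In growing dimension, Banerjee and Ghosh (2022) established minimax results for ball-divergence tests, which average over balls. Lan et al. (2026) derived an extreme value limit for a covariance-adjusted maximum with one term per observation. Neither statistic searches over exponentially many subsets of coordinates, as MAC does.

For MAC itself, the best published result that we know is Theorem 1 of Jiang et al. (2022). For sample sizes $n\le m$ with $m/n$ bounded, it asserts a null upper bound of about $8\log(2^{d+1}nm)$, and a lower bound of order $N=n+m$ under a fixed alternative. It leaves three questions open: (a) the true size of the statistic; (b) how unbalanced the samples may be; and (c) whether the resulting restriction $d=o(N)$ is needed.

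We answer (a) with an exact growth law. It holds for bounded $m/n$ and all $d=o(N)$, under a near-independence assumption on the coordinates. Its constant depends on $m/n$, and no constant free of $m/n$ is valid. The main step is to show that small neighborhoods with different centers, or with well-separated coordinate subsets, are almost disjoint. We answer (b) and (c) with a necessary and sufficient condition on $(n,m,d)$ for uniform consistency, which also covers permutation calibration.

Section 2 states the theorems, and Section 3 applies them to screening. Section 4 evaluates the constants, and Section 5 lists the remaining questions. All proofs are in the Supplementary Material that follows Section 5.

## 2. Two-Sample Distribution Comparison

Let $x_1,\dots,x_n$ and $y_1,\dots,y_m$ be independent i.i.d. samples from $F$ and $G$. Throughout, $F$ and $G$ have Lebesgue densities. By symmetry we take $n\le m$, and we write
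$$p=\frac nN,\qquad q=\frac mN,\qquad \nu=\frac{nm}N,\qquad L=\log(2^dN),$$
$$\kappa=\frac{q-p}{2pq\log(q/p)}=\frac{\sinh\{\log(m/n)\}}{\log(m/n)},\qquad \kappa_*=\kappa\Big(1-\frac1{2\sqrt\nu}\Big)^{-2},$$
with $\kappa=1$ when $n=m$. Limits are taken as $N\to\infty$, and $n,m,d,F,G$ may all vary unless they are said to be fixed.

### 2.1. The statistics

For $d\ge2$, a *split* is a nonempty proper subset $s$ of $\{1,\dots,d\}$. A *center* $x$ and a *corner* $y$, together called the *anchors*, determine
$$A=\{z:|z_s-x_s|\le|y_s-x_s|\},\qquad B=\{z:|z_{s^c}-x_{s^c}|\le|y_{s^c}-x_{s^c}|\}.$$
We call $A$ an $s$-ball. Let $\mathcal P_s(x,y)$ be the partition into the four cells generated by $A$ and $B$. For $d=1$, the only split is $s=\{1\}$, and $B=\mathbb R$.

For a set $C$, let $P_C$ and $Q_C$ be the numbers of $x_i$ and $y_j$ in $C$, and let $R_C=P_C+Q_C$. With $0/0=0$, put
$$T_s(x,y)=\sum_{C\in\mathcal P_s(x,y)}\frac{(P_C-pR_C)^2}{pqR_C},\qquad \mathrm{MAC}=\max_{s,i,j}\max\{T_s(x_i,y_j),T_s(y_j,x_i)\}. \tag{2.1}$$
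This is $\mathrm{MAC}_1$, $\mathrm{MAC}_2$ or $\mathrm{MAC}_3$ of Jiang et al. (2022), according as $d=1$, $d=2$ or $d>2$.

### 2.2. Behavior under the null hypothesis

The next two assumptions are used only to identify exact constants.

**Assumption 1.** *The ratio $m/n$ is bounded.*

**Assumption 2.** *There are a fixed constant $K_0$ and a product probability measure $F_0$ such that $F_0/K_0\le F\le K_0F_0$. Unless $d=o(\log N)$, we also require $F_0=\mu^{\otimes d}$ for a fixed law $\mu$ with a finite fourth moment.*

Assumption 2 is automatic when $d=1$. For $0<\alpha<1$, define
$$c_\alpha=\kappa_*\big(3+2\sqrt{3t_\alpha}+2t_\alpha\big),\qquad t_\alpha=\log(2^{d-1}N^2/\alpha).$$

**Theorem 1.** *Suppose that $H_0$ holds.*

(I). *For all $n,m,d$ and $F$, we have $P(\mathrm{MAC}>c_\alpha)\le\alpha$. The same bound holds under random relabeling of any fixed pooled sample.*

(II). *If Assumptions 1 and 2 hold and $d=o(N)$, then*
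$$\frac{\mathrm{MAC}}{2\kappa\log(2^dN)}\to1\quad\text{in probability}. \tag{2.2}$$

(III). *If Assumption 1 holds and $d\ge2$ is fixed, there is a sequence $F=F_N$ for which $\mathrm{MAC}/(4\kappa\log N)\to1$ in probability.*

**Remark 1.** The bounds in Theorem 1(I) of Jiang et al. (2022) are asymptotic to $8d\log2+16\log N$. When $n=m$, the true value in (2.2) is $2d\log2+2\log N$. On the other hand, $\kappa>8$ when $m/n\ge68$. For such a fixed ratio, which their assumptions allow, all three of their bounds fail with probability tending to one in the setting of part (II).

**Remark 2.** Under Assumption 1 and for fixed $\alpha$, no distribution-free threshold improves on $c_\alpha$ to first order when $d\ge2$ is fixed, by (III), or when $\log N\ll d\ll N$, by (II). Part (III) also shows that Assumption 2 cannot simply be removed from (II).

### 2.3. Consistency

For independent $X\sim F$ and $Y\sim G$, define
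$$\rho(F,G)=E\max_C|F(C)-G(C)|,$$
where $C$ ranges over the cells of $\mathcal P_s(X,Y)$ and $\mathcal P_s(Y,X)$, for all splits $s$. The next result makes the alternative part of the earlier theorem explicit.

**Theorem 2.** *Suppose that $F\ne G$.*

(I). *We have $\rho=\rho(F,G)>0$ and, for all $n,m,d$,*
$$P(\mathrm{MAC}<\nu\rho^2/4)\le(n+1)e^{-\nu\rho^2/32}.$$

(II). *If $d,F,G$ are fixed and $p\to p_0>0$, then $\mathrm{MAC}/\nu$ converges in probability to*
$$\operatorname*{ess\,sup}_{X,Y}\ \max_{\mathcal P}\sum_{C\in\mathcal P}\frac{\{F(C)-G(C)\}^2}{p_0F(C)+(1-p_0)G(C)},$$
*where $\mathcal P$ ranges over the partitions used to define $\rho$.*

Call a sequence of tests *uniformly consistent* if its size tends to zero and, for every fixed $\rho_0>0$, its power tends to one uniformly over $\rho(F,G)\ge\rho_0$. The *permutation test* rejects when at most a fraction $\alpha$ of all relabelings give a MAC value at least as large as the observed one.

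**Theorem 3.** *Consider any sequence of triples $(n,m,d)$ with $n\le m$ and $N\to\infty$, and fix $\alpha\in(0,1)$.*

(I). *The condition*
$$\frac N{n^2}\Big\{1+\frac d{\log(N/n)}\Big\}\to0 \tag{2.3}$$
*is equivalent to each of the following:*

- *(a) the test that rejects when $\mathrm{MAC}>c_{1/N}$ is uniformly consistent;*
- *(b) some test that depends on the data only through $\mathrm{MAC}$ is uniformly consistent;*
- *(c) for every $\rho_0>0$, the power of the permutation test tends to one uniformly over $\rho(F,G)\ge\rho_0$.*

*When $d=1$, (2.3) is necessary even if these tests are only required to be consistent against each fixed alternative.*

(II). *A uniformly consistent test of any kind exists if and only if $d=o(n)$. In that case, the test in (a), computed from $n$ observations of each sample, is uniformly consistent.*

**Remark 3.** For fixed $d$, condition (2.3) reads $n^2/m\to\infty$, which is much weaker than Assumption 1. Under Assumption 1, it reads $d=o(N)$, and no test can do better. If $d=o(n)$ but (2.3) fails, then discarding observations restores uniform consistency.

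## 3. Variable Screening

Suppose that $D$ candidate groups, each of at most $d$ variables, are observed in both classes. Marginal screening has $d=1$, and screening of pairs has $d=2$. Call a group *active* if its two class-conditional distributions differ. We select the groups whose MAC statistic exceeds $c_{\alpha/D}$.

**Corollary 1.** *If every active group has $\nu\rho^2\ge16c_{\alpha/D}$, then the selected groups are exactly the active groups with probability at least $1-2\alpha$.*

This holds for all sample sizes and under arbitrary dependence between the groups.

## 4. Numerical Studies

The following values are evaluations of our formulas, not simulations.

| $m/n$ | 1 | 2 | 5 | 10 | 27 | 68 | 100 |
|---|---|---|---|---|---|---|---|
| $2\kappa$ | 2.00 | 2.16 | 2.98 | 4.30 | 8.18 | 16.11 | 21.71 |

The corresponding constant in the earlier theorem is 16 for fixed $d$, and 8 for $d\gg\log N$. For $n=m=200$ and $d=1$, the finite-sample threshold $c_{0.05}$ is about 51.4, whereas $8\log(2nm)+1$ is about 91.3.

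## 5. Discussion

We have determined the first-order null behavior of MAC under Assumptions 1 and 2 with $d=o(N)$, and the exact range of $(n,m,d)$ in which it is uniformly consistent. We have not obtained a limit distribution, the exact null constant when $m/n\to\infty$, or the worst-case constant over all $F$ when $d\asymp\log N$. For $d\ge2$, the examples that prove necessity in Theorem 3 may depend on $N$, so particular alternatives may remain detectable when (2.3) fails.

## Supplementary Material

We write "w.h.p." for "with probability tending to one". A binomial variable $Z$ with mean $a$ satisfies
$$P(Z\ge t)\le(ea/t)^t,\qquad P(Z\le a/2)\le e^{-a/8}. \tag{S.1}$$
The ball $A$ is a union of at most two cells. Hence the Cauchy–Schwarz inequality gives
$$T_s(x,y)\ge\frac{(P_A-pR_A)^2}{pqR_A}, \tag{S.2}$$
and one of these cells has $|F(C)-G(C)|\ge|F(A)-G(A)|/2$. Almost surely, the distances from one observation to the others are distinct in every nonempty set of coordinates.

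### S1. Proof of Theorem 1(I)

Put the pooled sample in random order $z_1,\dots,z_N$, and let $\xi_i$ indicate that $z_i$ belongs to the first sample. Under $H_0$, the $z_i$ are i.i.d., and $\xi$ is independent of them and uniform among binary vectors with $n$ ones. Let $W=(\xi-p\mathbf 1)/\sqrt{pq}$.

We use two published inequalities.

- If $\eta_1$ is Bernoulli$(p)$, then $Ee^{t(\eta_1-p)}\le e^{\kappa pqt^2/2}$ for all real $t$ (Kearns and Saul (1998); Berend and Kontorovich (2013)).
- If $Ee^{\langle u,W\rangle}\le e^{\sigma^2|u|^2/2}$ for all $u$, and $\Pi$ is an orthogonal projection of rank at most $r$, then $P\{|\Pi W|^2>\sigma^2(r+2\sqrt{rt}+2t)\}\le e^{-t}$ for $t>0$ (Hsu, Kakade and Zhang (2012)).

The coupling in the next lemma follows Rohde (2011).

**Lemma S.1.** *For all $u\in\mathbb R^N$, $Ee^{\langle u,W\rangle}\le e^{\kappa_*|u|^2/2}$. Pearson's statistic $T$ for a fixed partition of the indices into at most four cells satisfies $P\{T>\kappa_*(3+2\sqrt{3t}+2t)\}\le e^{-t}$.*

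*Proof.* Since $W\perp\mathbf 1$, we may assume that $u\perp\mathbf 1$. Take $N$ independent uniform variables on $[0,1]$. Let $\xi$ mark the $n$ smallest, and let $\eta$ mark those below $p$. The count $\zeta=\sum_i\eta_i$ is independent of $\xi$.

Condition on $(\xi,\zeta)$. If $\zeta\le n$, the ones of $\eta$ form a uniform subset of the ones of $\xi$. Otherwise, the same holds for the zeros. Therefore $E(\langle u,\eta\rangle\mid\xi)=a\langle u,\xi\rangle$, where
$$a=E\min\Big(\frac\zeta n,\frac{N-\zeta}m\Big)=1-\frac{E|\zeta-n|}{2\nu}\ge1-\frac1{2\sqrt\nu}>0.$$
Jensen's inequality gives $Ee^{\langle u,\xi\rangle}\le Ee^{\langle u,\eta\rangle/a}\le e^{\kappa_*pq|u|^2/2}$, which is the first claim after rescaling.

Finally, $T=|\Pi W|^2$, where $\Pi$ projects onto the vectors that are constant on cells and orthogonal to $\mathbf 1$. This projection has rank at most three. ∎

Given the $z_i$, splits and ordered anchor pairs generate at most $2^{d-1}N^2$ partitions, none of which depends on $\xi$. A union bound proves Theorem 1(I). ∎

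### S2. The upper bound in Theorem 1(II)

We approximate the partitions by a smaller family, in the spirit of Walther (2010).

Fix a split $s$ and a center $z_a$. Let $U(z)$ be the $F_0$-mass of the $s$-ball centered at $z_a$ whose boundary passes through $z$. Define $V(z)$ in the same way from $s^c$, and omit it if $d=1$. Under $F_0$, the variables $U$ and $V$ are independent and uniform. On the sample, the partition with corner $z_b$ is almost surely generated by $\{U\le u\}$ and $\{V\le v\}$, where $u=U(z_b)$ and $v=V(z_b)$.

Put $\gamma=1/\log N$. Let $\Gamma$ consist of the numbers $\{(1+\gamma)^j-1\}/N$, $j\ge0$, that lie in $[0,1/2]$, and their reflections about $1/2$. Then $|\Gamma|=O(\log^2N)$, and each $u\in[0,1]$ has a neighbor $u'\in\Gamma$ with
$$|u-u'|\le\gamma\{\min(u',1-u')+1/N\}.$$
Round $u$ and $v$ in this way, and let $C'$ be the rounded version of a cell $C$. Comparing areas of rectangles gives $F_0(C\triangle C')\le3\gamma\{F_0(C')+1/N\}$. Hence
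$$F(C\triangle C')\le3K_0^2\gamma\{F(C')+1/N\}.$$

Condition on the anchors, put $M=(N-2)F(C')$, and fix $\epsilon>0$. By (S.1), for large $N$, the inequalities
$$M\le2R_{C'}+24L,\qquad R_{C\triangle C'}\le2+\epsilon(M+L)$$
hold except with probability $2e^{-3L}$. There are at most $4e^{2L}$ cells. Thus there is a sequence $\epsilon_N\to0$ such that, w.h.p.,
$$R_{C\triangle C'}\le\epsilon_N(R_{C'}+L)\quad\text{for all cells}.$$

Condition on a pooled sample with this property. Let $e_C\in\mathbb R^N$ be the indicator vector of $C$ divided by $\sqrt{R_C}$, so that $T=\sum_C\langle e_C,W\rangle^2$. There are two kinds of cells.

- If $R_{C'}<\sqrt{\epsilon_N}L$, then $R_C\le3\sqrt{\epsilon_N}L$, and so $\langle e_C,W\rangle^2\le R_C/p=o(L)$.
- Otherwise, $|e_C-e_{C'}|\le2(R_{C\triangle C'}/R_{C'})^{1/2}\le3\epsilon_N^{1/4}$. By Lemma S.1 and a union bound, w.h.p. $|\langle e_C-e_{C'},W\rangle|=o(\sqrt L)$ uniformly over these cells.

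Consequently, $\sqrt T\le\sqrt{T'}+o(\sqrt L)$ uniformly, where $T'$ is the statistic of the rounded partition. There are at most $2^dN|\Gamma|^2=e^{L+o(L)}$ rounded partitions. Lemma S.1 now gives $\mathrm{MAC}\le\{2\kappa+o_P(1)\}L$. ∎

### S3. The lower bounds in Theorem 1

Assumption 1 is in force in this section. Fix $\epsilon\in(0,1/2)$, and put
$$\tau=q+\epsilon p,\qquad I=\tau\log\frac\tau p+(1-\tau)\log\frac{1-\tau}q.$$
Then $I$ is bounded away from zero and infinity. The ratio $I/(\tau-p)^2$ extends to a smooth positive function of $(p,\tau)\in(0,1)^2$, and equals $1/(2\kappa pq)$ at $\tau=q$. Therefore
$$\frac{(\tau-p)^2}{pqI}=2\kappa+O(\epsilon). \tag{S.3}$$

Write $\xi(S)=\sum_{i\in S}\xi_i$. The next lemma strengthens a second-moment bound by concentration, a device due to Frieze (1990). We use the inequality of Talagrand (1995): a convex 1-Lipschitz function of independent $[0,1]$-valued variables differs from its median by at least $t$ with probability at most $4e^{-t^2/4}$.

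**Lemma S.2.** *Let $k\to\infty$. Suppose that a deterministic family contains at least $e^{kI}$ index sets of size $k$, whose pairwise intersections have size $o(k)$ uniformly. Then $\max_S\xi(S)\ge\{\tau-o_P(1)\}k$.*

*Proof.* Let $\eta$ have independent Bernoulli$(p')$ entries, where $p'=p-N^{-1/4}$. The coupling of Lemma S.1, with threshold $p'$, gives $\eta\le\xi$ w.h.p.

By Stirling's formula, each event $E_S=\{\eta(S)=\lceil\tau k\rceil\}$ has probability $w=e^{-kI+o(k)}$. Conditioning on the entries in $S\cap S'$ shows that
$$P(E_S\cap E_{S'})\le w^2(p')^{-|S\cap S'|}=w^2e^{o(k)}.$$
The second-moment inequality yields $P(\bigcup_SE_S)\ge e^{-o(k)}$.

The function $\max_S\eta(S)$ is convex and $\sqrt k$-Lipschitz. By Talagrand's inequality, its median is at least $\tau k-o(k)$, and it lies within $o_P(k)$ of that median. ∎

Let $S_k(a,s)$ index the $k$ observations nearest to $z_a$ in the coordinates $s$, including $z_a$ itself. The next lemma is the main step. It shows that the maximum behaves as if centers and splits gave independent trials, as in the random energy model of Derrida (1981).

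**Lemma S.3.** *Suppose that Assumption 2 holds, $d=o(N)$, and $k\asymp L$. Then, w.h.p., there are at least $e^{(1-\epsilon)L}$ sets $S_k(a,s)$ whose pairwise intersections have size $o(k)$ uniformly.*

*Proof.* By passing to subsequences, we may assume that either $d=o(\log N)$, or $d\ge c\log N$ for some $c>0$.

In the first case, take $s=\{1\}$ and the centers whose first coordinates have ranks $2k,4k,\dots$. These give $\lfloor N/(2k)\rfloor=e^{L-o(L)}$ disjoint sets. From now on, let $d\ge c\log N$ and $F_0=\mu^{\otimes d}$.

*Step 1: centers and splits.* Take a small $\gamma\in(0,1/8)$, and choose $H$ with $\mu([-H,H])>1-\gamma$. W.h.p., at least $N/2$ observations have at least $(1-\gamma)d$ coordinates in $[-H,H]$. We use these observations as centers.

For each center, choose greedily a maximal family of subsets $s$ of these coordinates, subject to $d/4\le|s|<d$ and $|s\triangle s'|\ge2\gamma d$. Each choice excludes at most $\{e/(2\gamma)\}^{2\gamma d}$ subsets. If $\gamma$ is small enough, the number of pairs $(a,s)$ is therefore at least
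$$\frac N2\big(2^{(1-\gamma)d-1}-1\big)\Big(\frac{2\gamma}e\Big)^{2\gamma d}\ge e^{(1-\epsilon)L}.$$

Let $\omega(h)=\mu^{\otimes2}\{|z-z'|\le h\}$, which tends to zero with $h$. The probability that some two observations are within $h$ in more than $d/8$ coordinates is at most $K_0^2N^22^d\omega(h)^{d/8}$. Fix $h>0$ so that this bound tends to zero, and consider only pairs of centers without this defect.

*Step 2: balls as half-spaces.* Put $\phi(z)=((z_j^2,z_j))_{j\le d}\in\mathbb R^{2d}$. For a chosen center $x$ and split $s$, define $v\in\mathbb R^{2d}$ by $v_j=(-1,2x_j)$ for $j\in s$, and $v_j=0$ otherwise. Then
$$\langle v,\phi(z)\rangle=|x_s|^2-|z_s-x_s|^2.$$
Thus the $s$-balls centered at $x$ are the superlevel sets of $\langle v,\phi\rangle$.

Let $v$ and $v'$ come from two different chosen pairs. If the centers coincide, we may assume that $|s\setminus s'|\ge\gamma d$, and then $\operatorname{dist}(v,\mathbb Rv')^2\ge\gamma d$. If the centers differ, at least $d/8$ indices $j\in s$ have $|x_j-x_j'|>h$. Each of them contributes at least $\min\{1,4h^2/(1+4H^2)\}$ to this squared distance. Since $|v|^2\le(1+4H^2)d$, there is a constant $c_1>0$ such that
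$$|\lambda v-\lambda'v'|\ge c_1\min(|\lambda v|,|\lambda'v'|)\qquad(\lambda,\lambda'\ge0). \tag{S.4}$$

*Step 3: exponential tilting.* Let $\mu_{x,\lambda}(dz)\propto e^{-\lambda(z-x)^2}\mu(dz)$. Its Kullback–Leibler divergence from $\mu$ is continuous in $x$ and nondecreasing in $\lambda$. It tends to infinity with $\lambda$, because the tilted law concentrates on sets of arbitrarily small $\mu$-measure. By compactness, there is a $\Lambda$ for which it is at least $8/c$ at $\lambda=\Lambda$, for every $|x|\le H$.

On the compact triangle $\Theta=\{\lambda(-1,2x):0\le\lambda\le\Lambda,\ |x|\le H\}$, define
$$\psi(t_1,t_2)=\log\int e^{t_1z^2+t_2z}\mu(dz).$$
The integrand is at most $e^{\Lambda H^2}$. By the fourth-moment assumption, $\psi$ has two continuous derivatives within $\Theta$. Its Hessian is the covariance matrix of $(z^2,z)$ under a law with a density. The eigenvalues therefore lie in a fixed interval $[b_1,b_2]\subset(0,\infty)$.

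For $t\in\Theta^d$, put $\Psi(t)=\sum_j\psi(t_j)$ and $J(t)=\langle t,\nabla\Psi(t)\rangle-\Psi(t)$. Then $J(t)$ is the divergence of the tilted product law from $F_0$, and
$$b_1|t|^2/2\le J(t)\le b_2|t|^2/2.$$
With $b=2\sqrt{b_2}$ and $t=\lambda v$, $0<\lambda\le\Lambda$, consider the ball
$$A_\lambda=\{z:\langle t,\phi(z)\rangle\ge\langle t,\nabla\Psi(t)\rangle-b|t|\}.$$
Its mass satisfies
$$\tfrac34e^{-J(t)-b|t|}\le F_0(A_\lambda)\le e^{-J(t)+b|t|}. \tag{S.5}$$
The upper bound is Markov's inequality. For the lower bound, Chebyshev's inequality shows that, under the tilted law, $\langle t,\phi\rangle$ is within $b|t|$ of its mean with probability at least $3/4$. On that event, the density of $F_0$ with respect to the tilted law is at least $e^{-J(t)-b|t|}$.

Set $\delta=K_0(2k+24L)/(N-1)$, so that $1/N\le\delta\to0$. The mass $F_0(A_\lambda)$ is continuous in $\lambda$, and has lower limit at least $3/4$ as $\lambda\downarrow0$. At $\lambda=\Lambda$, it is at most $e^{-2d/c+O(\sqrt d)}<1/N$. We can therefore choose $\lambda$ with $F_0(A_\lambda)=\delta$. Call this ball $A$. With $\ell=\log(1/\delta)\to\infty$, (S.5) gives, uniformly over the chosen pairs,
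$$|t|^2\asymp\ell,\qquad J(t)=\ell+O(\sqrt\ell).$$

For two such balls, apply Markov's inequality to $\exp\langle(t+t')/2,\phi\rangle$. Strong convexity of $\Psi$ and (S.4) give, for some $c_2>0$ and all large $N$,
$$F_0(A\cap A')\le\exp\Big\{-\frac{J(t)+J(t')}2-\frac{b_1}8|t-t'|^2+O(\sqrt\ell)\Big\}\le\delta^{1+c_2}.$$

*Step 4: sample counts.* Each ball depends only on its center and split. Given the center, the number of other observations in the ball is binomial with mean at least $2k+24L$. By (S.1) and a union bound, w.h.p. every ball contains its set $S_k(a,s)$.

Given the centers of two balls, the number of other observations in $A\cap A'$ is binomial with mean at most $K_0N\delta^{1+c_2}=o(k)$. For fixed $\epsilon'>0$ and large $N$, (S.1) shows that it exceeds $\epsilon'k$ with probability at most $e^{-3L}$. A union bound over at most $e^{2L}$ pairs completes the proof. ∎

**Proof of the lower bound in Theorem 1(II).** Take $k=\lfloor(1-\epsilon)L/I\rfloor$, and write $Z(S)=\{\xi(S)-p|S|\}/\sqrt{|S|}$. Apply Lemma S.3, and then Lemma S.2 conditionally on the pooled sample. We obtain a set $S=S_k(a,s)$ with
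$$Z(S)\ge\{\tau-p-o_P(1)\}\sqrt k.$$
It remains to arrange that the boundary point and the center have opposite labels.

If $\xi_a=0$, shrink the ball until its outermost point has label one. This removes only zeros, so it does not decrease $Z$.

If $\xi_a=1$, enlarge the ball up to the next zero, which exists because $k<m$. Adding ones does not decrease a positive $Z$. Adding the final zero to a set of size $r$ lowers $Z$ by at most two, because $Z\le\sqrt r$.

In both cases, the resulting ball occurs in (2.1). By (S.2) and (S.3),
$$\mathrm{MAC}\ge\{1-o_P(1)\}\frac{k(\tau-p)^2}{pq}\ge\{2\kappa-O(\epsilon)-o_P(1)\}L.$$
Letting $\epsilon\downarrow0$ completes the proof. ∎

**Proof of Theorem 1(III).** The upper bound follows from part (I). For the lower bound, put $k=\lfloor(1-\epsilon)\log N/I\rfloor$ and $w=4k/N$. Consider first the singular law of $(h+t,h-t)$, where $t$ is uniform on $[-1,1]$ and, independently, $h$ is uniform on $\{0,\,10,\,10+w,\,-10-w\}$. It is supported on four segments, which we number in this order.

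Take a center on the first segment with parameter $t_0$, and a corner on the second with parameter $t_1$. Put $t_2=2t_0-t_1$. Then $A$ restricts the first coordinate to $[t_2-10,10+t_1]$, and $B$ restricts the second to $[-10-t_2,10-t_1]$. Thus $A^c\cap B^c$ meets the support in exactly two windows: $|t-t_1|<w$ on the third segment, and $|t-t_2|<w$ on the fourth.

On each of these two segments, take $\lfloor1/(2w)\rfloor$ disjoint windows of length $2w$ in $[-1/2,1/2]$. Each has expected count $k$. By the Chebyshev and Markov inequalities, w.h.p. at least half of them have counts within $k^{2/3}$ of $k$. Apply Lemma S.2 to subsets of these windows of size $\lfloor k-k^{2/3}\rfloor$. Each segment then has a window with $\{1+o(1)\}k$ points, at least $\{\tau-o_P(1)\}k$ of which have label one. Let $t_1^*$ and $t_2^*$ be the midpoints of these windows.

Given the labels and the segment memberships, the parameters on the first two segments are independent of $(t_1^*,t_2^*)$. Hence there is a center with label one within $O_P(1/N)$ of $(t_1^*+t_2^*)/2$, and a corner with label zero within $O_P(1/N)$ of $t_1^*$. By (S.1) and a union bound, for fixed $K$, the largest count in a parameter interval of length $K/N$ is $o_P(\log N)$. These displacements therefore change the window counts by $o_P(k)$.

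The cell $A^c\cap B^c$ alone now contributes at least
$$\{2-o_P(1)\}\frac{k(\tau-p)^2}{pq}\ge\{4\kappa-O(\epsilon)-o_P(1)\}\log N.$$
To obtain a density on $\mathbb R^d$, append $d-2$ zero coordinates and add Gaussian noise. If the noise is small enough, depending on $N$, then w.h.p. no sample partition with $s=\{1\}$ changes. Finally, let $\epsilon\downarrow0$ sufficiently slowly. ∎

### S4. Proofs of Theorem 2 and Corollary 1

*Positivity of $\rho$.* Suppose that $\rho=0$ and $d\ge2$, and fix a split $s$. Let $f^x$ and $g^x$ be the densities of $(|Z_s-x_s|,|Z_{s^c}-x_{s^c}|)$ under $F$ and $G$. For $F$-almost every $x$, the two corresponding distribution functions agree at almost every point of $\{g^x>0\}$.

Let $r$ be a density point of the set where they agree, and also a Lebesgue point of $f^x-g^x$. For all small $h$, the square $r+[0,2h]^2$ contains an axis-parallel square of side $h$ with all four corners in that set. The integral of $f^x-g^x$ over the smaller square is zero. Letting $h\downarrow0$ gives $f^x(r)=g^x(r)$.

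Thus $f^x=g^x$ almost everywhere on $\{g^x>0\}$, and hence almost everywhere, since both are probability densities. It follows that $F$ and $G$ agree on all Euclidean balls centered at $x$. By Lebesgue differentiation, their densities agree $F$-almost everywhere, so $F=G$. For $d=1$, use one radial variable and intervals in place of squares.

*The power bound.* Let $F_n$ and $G_m$ be the empirical laws. For each partition, the Cauchy–Schwarz inequality gives
$$T=\nu\sum_C\frac{\{F_n(C)-G_m(C)\}^2}{pF_n(C)+qG_m(C)}\ge4\nu\max_C|F_n(C)-G_m(C)|^2. \tag{S.6}$$
The claimed bound is trivial if $\nu<8/\rho$, so assume that $\nu\ge8/\rho$.

For $i\le n$, let $C_i$ maximize $|F(C)-G(C)|$ among the cells with anchors $x_i$ and $y_i$. These $n$ maxima are independent, lie in $[0,1]$, and have mean $\rho$. One of them is therefore at least $\rho/2$, except with probability $e^{-n\rho/2}$.

Given $(x_i,y_i)$, the mean of $F_n(C_i)-G_m(C_i)$ is within $1/\nu\le\rho/8$ of $F(C_i)-G(C_i)$. By Hoeffding's inequality, it deviates from its mean by $\rho/8$ in a specified direction with probability at most $e^{-\nu\rho^2/32}$. Hence some $C_i$ has empirical discrepancy at least $\rho/4$, except with probability $(n+1)e^{-\nu\rho^2/32}$. Now (S.6) proves part (I).

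*The limit.* Conditioning on the anchors, Hoeffding's inequality and a union bound show that $F_n(C)-F(C)$ and $G_m(C)-G(C)$ tend to zero in probability, uniformly over the cells in (2.1). The function $(a-b)^2/\{pa+(1-p)b\}$ is uniformly continuous for $a,b\in[0,1]$ and $p\in[p_0/2,1/2]$. We may therefore replace the sums in (S.6) by their population versions. The maximum of these is almost surely at most the essential supremum. It converges to that value because the pairs $(x_i,y_i)$ are independent. This proves part (II). ∎

*Proof of Corollary 1.* By Theorem 1(I), some inactive group is selected with probability at most $\alpha$. By Theorem 2(I), some active group is missed with probability at most $D(n+1)\exp(-c_{\alpha/D}/2)$. This is at most $\alpha$, because $c_{\alpha/D}\ge2\log(DN^2/\alpha)$. ∎

### S5. Proof of Theorem 3

**Sufficiency.** Put $\ell=\log(N/n)$. Then $\kappa\asymp N/(n\ell)$, so
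$$\frac{\kappa L}n\asymp\frac{N(d+\log N)}{n^2\ell}.$$
Under (2.3), this tends to zero. Indeed, $\log N\le4\ell$ if $n\le N^{3/4}$, and $Nn^{-2}\log N\le N^{-1/2}\log N$ otherwise. Hence $c_{1/N}=o(\nu)$, and Theorems 1(I) and 2(I) give (a) and (b). They also give (c), since the permutation p-value is at most $1/N$ when $\mathrm{MAC}>c_{1/N}$. Applying (a) to two samples of size $n$ proves sufficiency in (II).

For necessity, let $G_1$ be uniform on $[0,1]$. For $0<\theta\le1/2$, let $F_1$ have density $1+\theta$ on $[0,1/2]$ and $1-\theta$ on $(1/2,1]$. If the first marginals of $(F,G)$ are $(F_1,G_1)$, up to a common scale, then the split $\{1\}$ shows that
$$\rho(F,G)\ge\rho(F_1,G_1)/2>0. \tag{S.7}$$

**Necessity in (II).** Suppose that $d\ge cn$ along a subsequence. For each $\epsilon>0$, we find a mixture of alternatives, with $\rho$ bounded away from zero, whose total variation distance from a null law is at most $\epsilon$. This rules out uniform consistency, and also statement (c).

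If $d$ is bounded, so is $n$. Use $(F_1,G_1)$ with independent uniform remaining coordinates. The distance from the null law is at most $n\theta$, which is small for small $\theta$.

If $d\to\infty$, we use a spiked covariance mixture, as in Cai and Ma (2013). Let $G=N(0,I_d)$ and $F_u=N(0,I_d+\theta uu^\top/d)$, with $u$ uniform on $\{-1,1\}^d$. For small $\theta$, the second moment of the likelihood ratio under the null is
$$E\Big(1-\frac{\theta^2\langle u,u'\rangle^2}{d^2}\Big)^{-n/2}\le E\exp\frac{n\theta^2\langle u,u'\rangle^2}{d^2}\le\Big(1-\frac{2\theta^2}c\Big)^{-1/2},$$
where $u'$ is an independent copy of $u$. Thus the distance is at most $\epsilon$ for a small fixed $\theta$.

To bound $\rho(F_u,G)$, take the center $Y\sim G$ and the corner $X\sim F_u$. The set $s=\{j:u_jY_j>0\}$ is a split w.h.p., and $A=\{z:V(z)\le V(X)\}$, where
$$V(z)=(3d)^{-1/2}\sum_{j\in s}(z_j^2-1-2Y_jz_j).$$
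Given $Y$, Lyapunov's theorem shows that the law of $V(Z)$, for $Z\sim G$, converges to $N(0,1)$ in probability.

A draw from $F_u$ can be written as $Z+\sqrt{\theta/d}\,gu$, with $g$ an independent standard normal variable. This adds $-\sqrt{\theta/3}\,E|Y_1|\,g+o_P(1)$ to $V(Z)$. The limit under $F_u$ is thus $N(0,\sigma^2)$, with $\sigma^2=1+2\theta/(3\pi)$. With $\Phi$ the standard normal distribution function, we obtain
$$\liminf\rho(F_u,G)\ge\tfrac12E|\Phi(\sigma g)-\Phi(g)|>0.$$
By symmetry, $\rho(F_u,G)$ does not depend on $u$. This proves (II).

**Necessity in (I).** Call a cell *thin* if $G(C)<N^{-1}\log^3N$.

**Lemma S.4.** *Suppose that $(1-\theta)G\le F\le(1+\theta)G$ with $\theta\le1/2$, and fix one split. There is an absolute constant $K$ such that, w.h.p., the cells with this split satisfy the following. Every cell that is not thin contributes at most*
$$K\{\theta^2n+\log N+(p\log N)^{-1}\}$$
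*to (2.1). Every thin cell has $R_C\le3\log^3N$, and also $P_C\le12$ if $n\le N^{3/4}$.*

*Proof.* Condition on the anchors. Bernstein's inequality and a union bound over at most $8nm$ cells give, w.h.p.,
$$|P_C-nF(C)|\le K'\{\sqrt{nG(C)\log N}+\log N\},$$
$$|Q_C-mG(C)|\le K'\{\sqrt{mG(C)\log N}+\log N\},$$
for an absolute constant $K'$. This proves the bound on $R_C$ for thin cells. For the other cells, it gives $R_C\ge NG(C)/4$ and
$$|P_C-pR_C|=|qP_C-pQ_C|\le\theta nG(C)+2K'\{\sqrt{nG(C)\log N}+\log N\},$$
from which the first claim follows. If $n\le N^{3/4}$, a thin cell contains twelve $x_i$ other than its anchor with probability at most $(2N^{-1/4}\log^3N)^{12}=o(N^{-2})$. ∎

Suppose that (2.3) fails. The case of bounded $n$ was settled in the proof of (II), with a fixed alternative if $d=1$. After passing to a subsequence, one of the following two cases holds.

*Case 1: $n\to\infty$ and $n^2\le K_1N$.* First let $d=1$. The argument below applies under both $(F_1,G_1)$ and $(G_1,G_1)$. We show that the two laws of MAC share an atom.

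Let $t_*$ be the value of $T$ when one of the two cells has $(P_C,R_C)=(1,2)$. Then $pt_*\to1/2$. We have $1/p\ge\max(n/K_1,\sqrt{N/K_1})$. By Lemma S.4, if $\theta$ is a small enough constant, then w.h.p. $T\le0.4/p$ for every partition without a thin cell.

Identify the endpoints of $[0,1]$, so that all cells are arcs. The probability that some thin arc contains three $x_i$ is $O(n^3N^{-2}\log^6N)=o(1)$. Hence, w.h.p., every partition with a thin cell $C$ has either $R_C=0$ and $T=0$, or
$$pT=\frac{(P_C-pR_C)^2}{qR_C(1-R_C/N)}=\frac{P_C^2}{R_C}+o(1),\qquad P_C\le2.$$

Let $E$ be the event that both extreme observations belong to the second sample, and that any two $x_i$ are at least ten apart in cyclic rank. On $E$, $P_C=2$ implies $R_C\ge11$, and $P_C=1$ implies $R_C\ge2$. Thus $P_C^2/R_C\le4/11$ unless $(P_C,R_C)=(1,2)$. The latter occurs when $x_1$ is the center and its nearest neighbor is the corner. Therefore $\mathrm{MAC}=t_*$ on $E$, outside an event of probability $o(1)$.

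To bound $P(E)$, condition on the numbers of $x_i$ and $y_j$ in each half of $[0,1]$. The labels are then uniformly arranged within each half, and w.h.p. each half has at least $N/3$ points. Place the $x$-labels one at a time. Each has at least $N/4$ free ranks, of which at most $20n$ are forbidden by $E$. Hence
$$P(E)\ge(1-80n/N)^n-o(1)\ge e^{-160K_1}-o(1).$$

Both laws of MAC thus have an atom at $t_*$ of mass bounded away from zero, so (a) and (b) fail. Under random relabeling, the nearest neighbor of a randomly chosen $x$-point is a $y$-point with probability at least $q$. The permutation p-value at $t_*$ is therefore at least $q\to1$, so (c) also fails. The alternative here is fixed, and Case 2 below cannot occur for $d=1$. This proves the last sentence of (I).

For general $d$, replace each observation $t$ by $(t,t+\sigma g_2,\dots,t+\sigma g_d)$, with independent standard normal variables $g_j$. If $\sigma=\sigma_N>0$ is small enough, then w.h.p. every sample partition coincides with its univariate version, for all splits and all pairs of observations. The same conclusions follow, and (S.7) provides the separation.

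*Case 2: $np\to\infty$ and $d\ge c\,np\,\ell$ for some $c>0$.* Let coordinates $2,\dots,d$ be independent and uniform on $[0,1]$ under both $F$ and $G$. Independently, let the first coordinate be $\sigma$ times a draw from $F_1$ or $G_1$, respectively. Then (S.7) applies.

Let $M'$ be the MAC statistic of coordinates $2,\dots,d$, and let $M''$ be the maximum in (2.1) for the split $\{1\}$. If $\sigma=\sigma_N>0$ is small enough, then w.h.p.
$$\mathrm{MAC}=\max(M',M'')\quad\text{for every labeling}. \tag{S.8}$$

Here $1/p=o(n)$ and $\log^3N=o(n)$. A thin cell contributes at most $2P_C/p+R_C$. By Lemma S.4, this is $o(n)$, both when $n\le N^{3/4}$ and when $n>N^{3/4}$. Thus, under both $(F,G)$ and $(G,G)$,
$$M''\le\{4K\theta^2+o_P(1)\}n. \tag{S.9}$$

We next show that $M'$ is of order $n$, by fitting a split to the data. Take a small $\epsilon>0$, put $k=\lceil\epsilon np\rceil\to\infty$, and condition on $x_1$. For $j\ge2$, define
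$$h_j(z)=(z_j-x_{1j})^2-\int_0^1(t-x_{1j})^2dt,\qquad D_j=\sum_{i=2}^{k+1}h_j(x_i),$$
and let $s=\{j\ge2:D_j<0\}$.

Each $h_j(x_i)$ is centered, is bounded by one, and has variance at least $1/180$. Since $ED_j^4\le3k^2$, Hölder's inequality gives $E|D_j|\ge2b\sqrt k$ for an absolute constant $b>0$. By Cauchy–Schwarz, each sign of $D_j$ has probability at least $b^2$. Hence $s$ is w.h.p. a split of $\{2,\dots,d\}$.

Consider the following $s$-ball centered at $x_1$, and the accompanying error bound:
$$A=\Big\{z:\sum_{j\in s}h_j(z)\le-\frac{b(d-1)}{2\sqrt k}\Big\},\qquad \beta=\exp\Big\{-\frac{b^2(d-1)}{8k}\Big\}.$$
For $2\le i\le k+1$, the variables $h_j(x_i)1\{D_j<0\}$ are independent over $j$. By exchangeability, their means are $-E|D_j|/(2k)\le-b/\sqrt k$. Hoeffding's inequality gives $P(x_i\notin A)\le\beta$. Conditionally on the first sample, it also gives $G(A)\le\beta$.

For large $N$, we have $(d-1)/k\ge c\ell/(4\epsilon)$. Since $p\le1/2$, it follows that
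$$\beta\le p^{b^2c/(32\epsilon)}\le\epsilon p^2/100$$
when $\epsilon$ is small enough. In particular, $m\beta\le k/100$. By (S.1) and Markov's inequality, $Q_A\le k/10$ and $P_A\ge k/2$ with probability at least $1-\epsilon-o(1)$.

Enlarge $A$ up to the next $y_j$. The enlarged ball occurs in $M'$ and has $Q_A\le P_A/2$. By (S.2),
$$M'\ge\frac{(P_A/4)^2}{3pP_A/2}\ge\frac{k}{48p}\ge\frac{\epsilon n}{48}.$$

Choose $\theta$ with $4K\theta^2<\epsilon/48$. By (S.8) and (S.9), $\mathrm{MAC}=M'$ with probability at least $1-\epsilon-o(1)$, under both $(F,G)$ and $(G,G)$. The law of $M'$ is the same in the two cases. Hence the two laws of MAC are within $2\epsilon+o(1)$ in total variation, and (a) and (b) fail.

Finally, when (S.8) holds and $\mathrm{MAC}=M'$, the permutation p-value of MAC is at least that of $M'$. The latter is a valid p-value, because coordinates $2,\dots,d$ have the same law in both samples. The power of the permutation test is thus at most $\alpha+\epsilon+o(1)$. Taking $\epsilon<1-\alpha$ shows that (c) fails. ∎
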